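# Limits of Fast Unit-Modulus Least Squares: Worst-Case Iteration Counts and Hardness of the Gradient Projection Stopping Test

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tranter, Sidiropoulos, Fu and Swami showed that gradient projection (GP) for unit-modulus least squares (ULS) brings a stationarity measure $Q$ below $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations. We study how far this can be improved for general complex matrices. For normalized instances with $N$ antennas and a fixed step-size factor, the worst-case count is $\min\{1/\epsilon,\,2^{\Theta(N)}/\sqrt\epsilon\}$, up to constant factors. The original bound is therefore attained with $\Theta(\log(1/\epsilon))$ antennas, and with no smaller order. We also prove that finding a feasible point with $Q\le\epsilon$ is PLS-complete when $\epsilon$ is given in binary, so no algorithm does so in time polynomial in the input size and $\log(1/\epsilon)$ unless PLS = FP. For magnitude-only transmit beamforming, finding any approximate stationary point of the matching error is PLS-hard. Finally, a three-antenna example shows that auto-scaled GP can diverge, contrary to its published guarantee.**

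***Index Terms*—Unit-modulus least squares, gradient projection, iteration complexity, PLS-completeness, phase-only beamforming.**

## I. Introduction

Phase-only beamformer design leads to least squares problems in which every variable has unit modulus. Tranter *et al.* [1] proposed GP as an inexpensive method for these problems. They proved that its iterates approach the set of Karush-Kuhn-Tucker (KKT) points, and that $\mathcal O(1/\epsilon)$ iterations suffice to pass a stopping test $Q\le\epsilon$. They also introduced two extensions, one with a free gain and one with a free phase response.

There are reasons to hope for a much better bound. The cost is quadratic, the feasible set is a smooth torus, and GP converges linearly near nondegenerate local minimizers [2]. Moreover, NP-hardness of global optimization does not say how difficult a stationary point is to find.

**Contributions:** We establish three limits.

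- For normalized instances and a fixed step-size factor, the worst-case iteration count of GP lies between constant multiples of $\min\{1/\epsilon,2^{N/8}/\sqrt\epsilon\}$ and $\min\{1/\epsilon,50^{N}/\sqrt\epsilon\}$. The lower bound uses a well-conditioned matrix and the initialization of [1].
- Auto-scaled GP can send the gain to infinity and the radiated pattern to zero. This disproves [1, Proposition 1] as stated.
- Passing the test $Q\le\epsilon$, by any method, is PLS-complete for $\epsilon$ in binary. With a free phase response, hardness holds even if saddle points and maxima of the matching error are accepted as answers.

The constructions use general complex matrices. We make no lower-bound claim for uniform linear arrays.

**Notation:** We write $j=\sqrt{-1}$ and $\mathcal W=\{\mathbf w\in\mathbb C^N:|w_i|=1\ \forall i\}$. Norms are Euclidean or spectral. For a function $f$ on $\mathcal W$, $\mathrm Df$ is its gradient with respect to the phase angles. The positive constants $c,C$ may change from line to line and depend at most on the step-size factor $\beta$.

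## II. Problem Statement and Prior Art

### A. Problem Formulation

Given $\mathbf A\in\mathbb C^{M\times N}$, $\mathbf A\ne\mathbf 0$, and $\mathbf y\in\mathbb C^M$, the ULS problem is

$$\min_{\mathbf w\in\mathcal W}\ f(\mathbf w)=\tfrac12\|\mathbf y-\mathbf A\mathbf w\|^2. \tag{1}$$

Its KKT points are the zeros of $\mathrm Df$. Fix $\beta\in(0,1)$, and let $L=\lambda_{\max}(\mathbf A^H\mathbf A)$ and $\alpha=\beta/L$. GP starts at $\mathbf w^{(0)}=e^{j\angle(\mathbf A^\dagger\mathbf y)}$ and iterates the map

$$\mathbf w^+=e^{j\angle\boldsymbol\zeta},\qquad \boldsymbol\zeta=\mathbf w+\alpha\mathbf A^H(\mathbf y-\mathbf A\mathbf w). \tag{2}$$

We set $w_i^+=w_i$ if $\zeta_i=0$. By [1, Eq. (23b)], the stationarity measure of [1] is

$$Q(\mathbf w)=\|\mathbf w^+-\mathbf w\|^2/\alpha^2 .$$

Let $T_\epsilon$ be the first $r$ with $Q(\mathbf w^{(r)})\le\epsilon$, and let $\Delta=f(\mathbf w^{(0)})-\min_{\mathcal W}f$. The argument of [1, Theorem 1] gives

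$$T_\epsilon\le\frac{2L\Delta}{\beta(1-\beta)\epsilon}. \tag{3}$$

We call an instance *normalized* if $L\le1$ and $\Delta\le1$.

### B. Prior Art

Faster rates for GP-type methods are known locally [2] and under a signal model [3]. Kilic *et al.* [4] prove convergence to a critical point for magnitude-only matching. The order in (3) is sharp for general smooth functions [5], [6], but those examples are not ULS problems. We know of no earlier matching lower bound for (1).

The closest precursor of our slow instance is Nesterov's Chebyshev-Rosenbrock function, analyzed by Jarre [7], in which repeated angle doubling creates an exponentially long valley. In ULS, the doubling must be expressed by *linear* equations among unit-modulus variables. We start from the idea of Kempe's angle-multiplying linkage [8] and brace it so that it remains nonsingular through a full revolution. Our upper bound adapts Yomdin's near-critical values [9] and the valley-line argument of D'Acunto and Kurdyka [10] to GP.

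PLS is the class of polynomial local search problems [11]. Hollender and Zampetakis [12] proved that stationarity is PLS-complete for smooth functions specified by programs, and our reduction starts from their result. For explicit quadratics over a box, finding a KKT point is complete for the subclass CLS [13], [14], which is believed to be smaller. We borrow from [13] the idea of encoding gates by terms of the objective. Ahmadi and Hall [15] prove hardness for critical points of cubics on $\mathbb R^n$, where, unlike on a torus, such points need not exist.

## III. Main Results

### A. Gradient Projection

We use two elementary estimates. The first is [1, Eq. (31)].

*Lemma 1:* For $\mathbf w\in\mathcal W$ and $0<\alpha\le\beta/L$,

$$f(\mathbf w)-f(\mathbf w^+)\ge\frac{1-\beta}{2\alpha}\|\mathbf w^+-\mathbf w\|^2,\qquad \|\mathrm Df(\mathbf w^+)\|^2\le Q(\mathbf w).$$

*Theorem 1:* Fix $\beta\in(0,1)$.

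a) (Upper Bound) For every instance and every feasible starting point, the number of indices $r$ with $Q(\mathbf w^{(r)})>\epsilon$ is at most
$$\frac{528\,N\,49^N L}{\beta(1-\beta)\sqrt\epsilon}.$$

b) (Lower Bound) There is $c>0$ such that, for all $N\ge2$ and $0<\epsilon\le c$, some normalized instance with $N$ variables has
$$T_\epsilon\ge c\min\left\{\frac1\epsilon,\ \frac{2^{N/8}}{\sqrt\epsilon}\right\}.$$
The condition number of its matrix is bounded by an absolute constant.

The proofs are in Appendices A and B. By part b), the bound (3) is tight once $N\ge4\log_2(1/\epsilon)$. By part a), normalized instances with $N=o(\log(1/\epsilon))$ need only $\epsilon^{-1/2-o(1)}$ iterations. For each fixed $N\ge2$, the worst case is $\Theta(\epsilon^{-1/2})$.

### B. Auto-scaling Formulation

The first extension in [1] is

$$\min_{\mathbf w\in\mathcal W,\ s\in\mathbb C}\ \|\mathbf y-s\mathbf A\mathbf w\|^2. \tag{4}$$

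Algorithm 2 of [1] uses the same initialization as GP. Its update can be written as

$$s=\frac{\mathbf w^H\mathbf A^H\mathbf y}{\|\mathbf A\mathbf w\|^2},\qquad \boldsymbol\zeta=\mathbf w+\frac\beta L\mathbf A^H\Big(\frac{\mathbf y}s-\mathbf A\mathbf w\Big),\qquad \mathbf w^+=e^{j\angle\boldsymbol\zeta}. \tag{5}$$

*Proposition 1:* (Divergence) Let

$$\mathbf A=\begin{bmatrix}-4+2j&8&-4-2j\\-1&2&-1\end{bmatrix},\qquad \mathbf y=\begin{bmatrix}-2\\1\end{bmatrix}.$$

For every $\beta\in(0,1)$, the iteration (5) started at $e^{j\angle(\mathbf A^\dagger\mathbf y)}$ is well defined, with $\mathbf A\mathbf w^{(r)}\to\mathbf 0$ and $|s^{(r)}|\to\infty$. The distance from $(\mathbf w^{(r)},s^{(r)})$ to the KKT set of (4) tends to infinity.

The proof is in Appendix C. The convergence argument in [1] asserts that $s$ stays in a compact set. That assertion needs a hypothesis, for example that $\mathbf A\mathbf w\ne\mathbf 0$ throughout $\mathcal W$.

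### C. Free Phase Response and Hardness for All Algorithms

The second extension in [1] minimizes $\|\mathrm{Diag}(\mathbf y)\mathbf u-s\mathbf A\mathbf w\|^2$ over a unit-modulus vector $\mathbf u$ as well. For the flat target $\mathbf y=\mathbf 1$, optimizing $\mathbf u$ and $s$ leaves the matching error

$$J(\mathbf w)=M-\frac{\big(\sum_a|(\mathbf A\mathbf w)_a|\big)^2}{\|\mathbf A\mathbf w\|^2}.$$

Free phases turn out to be able to create arbitrary cubic interactions among the weights. This also yields hardness for plain ULS. In the next theorem, inputs and outputs have rational real and imaginary parts, and all numbers, including $\epsilon$, are written in binary.

*Theorem 2:* Fix a rational $\beta\in(0,1)$.

a) (Plain ULS) Given $\mathbf A$, $\mathbf y$, a step size $0<\alpha\le\beta/L$ and $\epsilon>0$, finding $\mathbf w\in\mathcal W$ with $Q(\mathbf w)\le\epsilon$ is PLS-complete. Hardness holds for square $\mathbf A$ with $\|\mathbf A-\mathbf I\|\le1/3$ and $\|\mathbf y\|_\infty\le C$, for every choice of $\alpha\in[\beta/2,\beta/L]$.

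b) (Transmit Beamforming) Given $\mathbf A$ and $\epsilon>0$, finding $\mathbf w\in\mathcal W$ with $\|\mathrm DJ(\mathbf w)\|\le\epsilon$ is PLS-hard. This holds even if $1/2\le|(\mathbf A\mathbf w)_a|\le2$ for all $a$ and all $\mathbf w\in\mathcal W$, so that $J$ is analytic.

The proof is in Appendix D.

*Remark 1:* Every local minimizer of (1) has $Q=0$. Indeed, as a function of $w_i$ alone, $f=\text{const}-\mathrm{Re}(w_i^*h_i)$. At a local minimizer, $h_i$ is a nonnegative multiple of $w_i$, and $\zeta_i=(1-\alpha[\mathbf A^H\mathbf A]_{ii})w_i+\alpha h_i$.

Some KKT points, however, have $Q>0$, because GP reverses the sign of a coordinate. Part a) concerns the test of [1] and does not settle the complexity of the weaker test $\|\mathrm Df\|\le\epsilon$. Part b) covers all stationary points of $J$.

## IV. Conclusion

The $\mathcal O(1/\epsilon)$ bound for GP is attained with logarithmically many antennas, and improves to $\mathcal O(1/\sqrt\epsilon)$ for each fixed array size. Unless PLS = FP, no algorithm passes the same test in time polynomial in the input size and $\log(1/\epsilon)$. The auto-scaled variant needs an additional hypothesis to converge at all. The exact exponential base in Theorem 1 and the case of Vandermonde matrices remain open.

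## Appendix A: Proofs of Lemma 1 and Theorem 1a)

*Proof of Lemma 1:* Let $\mathbf d=\mathbf w^+-\mathbf w$ and $\nabla f=\mathbf A^H(\mathbf A\mathbf w-\mathbf y)$. Since $\|\mathbf w^+-\boldsymbol\zeta\|\le\|\mathbf w-\boldsymbol\zeta\|$, we have $\mathrm{Re}(\mathbf d^H\nabla f(\mathbf w))\le-\|\mathbf d\|^2/(2\alpha)$. Together with $\|\mathbf A\mathbf d\|^2\le L\|\mathbf d\|^2$, this gives the first estimate.

For the second, write

$$\alpha\nabla f(\mathbf w^+)=(\mathbf w^+-\boldsymbol\zeta)-(\mathbf I-\alpha\mathbf A^H\mathbf A)\mathbf d.$$

The first term is normal to $\mathcal W$ at $\mathbf w^+$, and the second has norm at most $\|\mathbf d\|$. ∎

Milnor's theorem [16] states that the common zero set in $\mathbb R^m$ of polynomials of degree at most $k$ has at most $k(2k-1)^{m-1}$ connected components. For $k=4$ and $m=2N+1$, this number is $B=4\cdot49^N$.

*Lemma 2:* Let $\phi$ be a real quadratic in $(\mathrm{Re}\,\mathbf w,\mathrm{Im}\,\mathbf w)$. For $\sigma>0$, the set

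$$V(\sigma)=\{\phi(\mathbf w):\mathbf w\in\mathcal W,\ \|\mathrm D\phi(\mathbf w)\|\le\sigma\}$$

is a union of at most $B$ intervals, of total length at most $8NB\sigma$.

*Proof:* Differentiation in an angle does not raise polynomial degree. The set $\{(\mathbf w,t)\in\mathcal W\times\mathbb R:\|\mathrm D\phi\|^2+t^2=\sigma^2\}$ thus has at most $B$ components. Its image under $\phi$ is $V(\sigma)$.

To bound the length, put $\psi=\|\mathrm D\phi\|^2+\mathrm{Re}(\mathbf a^H\mathbf w)$ and

$$\mathcal C=\{(\mathbf w,\lambda)\in\mathcal W\times\mathbb R:\mathrm D\psi=\lambda\,\mathrm D\phi\}.$$

The derivative of $\mathrm D\psi-\lambda\mathrm D\phi$ with respect to $\mathbf a$ is onto $\mathbb R^N$. By parametric transversality, $\mathcal C$ is a smooth curve for almost every $\mathbf a$. Fix such an $\mathbf a$ with $2\sqrt N\|\mathbf a\|\le3\sigma^2$.

Let $\xi$ be one of the $2N$ real coordinates of $\mathbf w$. For almost every $t\in[-1,1]$, the set $\mathcal C\cap\{\xi=t\}$ is discrete by Sard's theorem, so it has at most $B$ points. The area formula gives $\int_{\mathcal C}|d\xi|\le2B$. Hence $\int_{\mathcal C}\|d\mathbf w\|\le4NB$.

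Almost every $t\in V(\sigma)$ is a regular value of $\phi$ on $\mathcal W$. For such $t$, a minimizer of $\psi$ on $\{\phi=t\}$ lifts to $\mathcal C$ by the Lagrange rule. It satisfies $\|\mathrm D\phi\|^2\le\sigma^2+2\sqrt N\|\mathbf a\|\le4\sigma^2$. Up to a null set, $V(\sigma)$ is therefore covered by the image of the part of $\mathcal C$ where $\|\mathrm D\phi\|\le2\sigma$. That image has measure at most $2\sigma\cdot4NB$. ∎

*Proof of Theorem 1a):* Take $\phi=\alpha f$ and $\sigma_r=\|\mathbf w^{(r+1)}-\mathbf w^{(r)}\|\le2\sqrt N$. For $\sigma\le2\sqrt N$, consider the indices with $\sigma/2<\sigma_r\le\sigma$. By Lemma 1, their values $\phi(\mathbf w^{(r+1)})$ lie in $V(\sigma)$ and are pairwise at least $(1-\beta)\sigma^2/8$ apart. By Lemma 2, their number is at most

$$B+\frac{64NB}{(1-\beta)\sigma}\le\frac{66NB}{(1-\beta)\sigma}.$$

Sum over the values $\sigma=2^{1-i}\sqrt N$, $i\ge0$, that exceed $\alpha\sqrt\epsilon$. The total is at most $132NB/((1-\beta)\alpha\sqrt\epsilon)$, as claimed. ∎

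## Appendix B: Proof of Theorem 1b)

### A. An Angle Doubler

Consider five affine equations in nine unit-modulus variables:

$$\begin{aligned}
2p_0-p_1-2x+1&=0, &&\text{(6a)}\\
2p_1-p_2-2z+x&=0, &&\text{(6b)}\\
2q_0+jq_1-2x+j&=0, &&\text{(6c)}\\
2q_1+jq_2-2z+jx&=0, &&\text{(6d)}\\
(4-j)p_0-(4+j)q_0-(2+2j)m+2-2j&=0. &&\text{(6e)}
\end{aligned}$$

The maps $p=(2x-1)/(2-x)$ and $q=(2x-j)/(2+jx)$ are bijections of the unit circle. The first fixes $\pm1$ and the second fixes $\pm j$. The equations hold on the embedded closed curve

$$\Gamma:\qquad z=x^2,\quad p_i=x^ip,\quad q_i=x^iq,\quad m=pq,\qquad |x|=1.$$

For (6e), equate the expressions $x=(2p+1)/(2+p)$ and $x=(2q+j)/(2-jq)$.

Let $E$ be half the sum of the squared moduli of the five left-hand sides. Let $d$ denote distance to $\Gamma$ in angle coordinates.

*Lemma 3:* There is $d_*>0$ such that, wherever $d\le d_*$,

$$E\ge cd^2,\qquad\|\mathrm DE\|\ge cd,\qquad|\langle\mathrm DE,\mathbf t\rangle|\le Cd^2. \tag{7}$$

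Here $\mathbf t$ is the tangent to $\Gamma$ at the nearest point, scaled so that its $x$- and $z$-components are $1$ and $2$. It satisfies $\|\mathbf t\|\le C$.

*Proof:* We show that the kernel of the linearization of (6) is spanned by $\mathbf t$ at every point of $\Gamma$. Take a vector of angular velocities in the kernel, and subtract a multiple of $\mathbf t$ so that $x$ is at rest.

We use one rule repeatedly. If at most two variables in an equation can move, and the ratio of their terms is not real, then both are at rest. The same is true if at most one can move.

- If $x\ne\pm1$, then $x$ and $p$ are not real. So (6a) stops $p_0,p_1$, and (6b) stops $p_2,z$.
- If $x\ne\pm j$, then $jx$ and $jq$ are not real. So (6c) and (6d) stop $q_0,q_1,q_2,z$.
- If both cases apply, then (6e) stops $m$.
- If $x=\pm1$, the second case applies. The ratio of the $m$ and $p_0$ terms in (6e) is $-(2+2j)q/(4-j)$. It lies in $\mathbb Q(j)$ and has irrational modulus $\sqrt{8/17}$, so it is not real. Hence $p_0,m$ are at rest, and (6a), (6b) stop $p_1,p_2$.
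- If $x=\pm j$, argue in the same way with the ratio $(2+2j)p/(4+j)$.

The Hessian $\mathbf H$ of $E$ on $\Gamma$ therefore annihilates $\mathbf t$. By compactness it is uniformly positive definite on $\mathbf t^\perp$. At a normal displacement $\boldsymbol\nu$ of length $d$, we have $E=\frac12\boldsymbol\nu^T\mathbf H\boldsymbol\nu+\mathcal O(d^3)$ and $\mathrm DE=\mathbf H\boldsymbol\nu+\mathcal O(d^2)$. These give (7). ∎

### B. The Instance

Chain $n\ge0$ doublers. Stage $k=0,\dots,n-1$ has $(x,z)=(x_k,x_{k+1})$, seven private variables, and cost $E_k$. Write $x_k=e^{j\theta_k}$ and collect the $8n+1$ variables in $\mathbf w$. For $0<\delta\le\delta_0$, where $\delta_0$ is a small constant depending only on $\beta$, define

$$F(\mathbf w)=\sum_kE_k+\frac\delta2|x_0-j|^2=\sum_kE_k+\delta(1-\sin\theta_0).$$

Let $\mathbf w^\circ$ be the point with every $x_k=1$ and every stage on $\Gamma$. Then $F(\mathbf w^\circ)=\delta$.

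One further variable $v$ makes $\mathbf w^\circ$ the default initialization. For a large $K$, put $\nu=(v-1)/(K-1)$. The residuals of our instance are the left-hand sides of (6) for all stages, together with

$$\sqrt\delta\,\big(x_0-j-(1-j)\nu\big),\qquad \mathbf w-\nu\mathbf w^\circ,\qquad v-K.$$

The stage equations have boundedly many bounded coefficients in each row and column. The last two groups of residuals give a block that tends to the identity as $K\to\infty$. So for large $K$, all singular values lie between absolute constants, and $L\ge1$.

All residuals vanish at $(\mathbf w^\circ,K)$. This point is therefore $\mathbf A^\dagger\mathbf y$, and GP starts at $(\mathbf w^\circ,1)$.

On the torus,

$$f=F(\mathbf w)+\tfrac12|v-K|^2+\text{const}+\Pi,$$

where $\Pi$ and $\mathrm D\Pi$ tend uniformly to zero as $K\to\infty$. Since $v=1$ minimizes $|v-K|$, Lemma 1 gives, for large $K$,

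$$\Delta\le2\delta,\qquad F(\mathbf w^{(r)})\le2\delta,\qquad\sum_r\|\mathbf w^{(r+1)}-\mathbf w^{(r)}\|^2\le C\delta. \tag{8}$$

### C. The First Angle Moves Slowly

Let $d_k$ be the distance of stage $k$ from $\Gamma$. By induction on $r$, we have $d_k\le C\sqrt\delta$ at every iterate. Indeed, a step has length $\mathcal O(\sqrt\delta)$, so the next iterate has $d_k\le d_*$. Then (7) and $E_k\le2\delta$ restore the bound.

Lift the angles $\theta_k$ to $\mathbb R$, starting from zero and using the shortest increment at each step. Each $\theta_{k+1}-2\theta_k$ stays within $C\sqrt\delta$ of $2\pi\mathbb Z$ and changes by $\mathcal O(\sqrt\delta)$ per step. It therefore stays within $C\sqrt\delta$ of zero. Summing with weights $2^{-k-1}$ gives

$$|2^{-n}\theta_n-\theta_0|\le C\sqrt\delta\le\tfrac12 .$$

By (8) and the Cauchy-Schwarz inequality, $|\theta_n^{(r)}|\le C\sqrt{r\delta}$. Hence, for a constant $c_1>0$,

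$$|\theta_0^{(r)}|\le1\quad\text{whenever }r\le c_14^n/\delta. \tag{9}$$

### D. The Gradient Stays Large

We claim that every iterate in (9) has $\eta:=\|\mathrm DF\|>c_2\delta2^{-n}$, for a small constant $c_2\le1/8$. Suppose not.

Put $a_k=\partial E_k/\partial\theta_k$, $b_k=\partial E_k/\partial\theta_{k+1}$ and $a_n=0$. The components of $\mathrm DF$ give

$$|a_0-\delta\cos\theta_0|\le\eta,\qquad|a_{k+1}+b_k|\le\eta .$$

The gradient of $E_k$ in its private variables also has norm at most $\eta$. By (7),

$$|a_k+2b_k|\le C(\eta+d_k^2),\qquad d_k\le C(|a_k|+|b_k|+\eta).$$

Bound one factor of $d_k^2$ by $C\sqrt{\delta_0}$ and the other by the second inequality. For small $\delta_0$, this yields $|b_k|\le|a_k|+C\eta$, and so $d_k\le C(|a_k|+\eta)$. Since $\eta\le1$,

$$|a_{k+1}-a_k/2|\le C_1(a_k^2+\eta),$$

with $C_1$ independent of $n$, $\delta$ and $c_2$.

Set $h_k=2^ka_k/\delta$. Then $h_0\in[3/8,9/8]$, because $\cos\theta_0\ge1/2$. Moreover,

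$$|h_{k+1}-h_k|\le2C_1\big(\delta2^{-k}h_k^2+c_22^{k-n}\big).$$

While $|h_k|\le2$, these increments sum to at most $16C_1\delta_0+2C_1c_2$. Choose the constants so that this is at most $1/4$. Induction gives $h_k\in[1/8,11/8]$ for all $k\le n$. This contradicts $a_n=0$ and proves the claim.

### E. Choice of Parameters

Take $K$ so large that also $\|\mathrm D\Pi\|\le c_2\delta2^{-n-1}$. Divide $\mathbf A$ and $\mathbf y$ by an absolute constant to normalize the instance, which leaves the iterates unchanged. By Lemma 1, there is $c_3>0$ such that the $r$-th iterate has

$$Q>(c_3\delta2^{-n})^2\quad\text{whenever }r+1\le c_14^n/\delta.$$

Given $N\ge2$ and small $\epsilon$, choose the largest $n\ge0$ for which $8n+2\le N$ and $\delta:=2^n\sqrt\epsilon/c_3\le\delta_0$. Pad to $N$ variables with separate residuals $w_i-1$, scaled in the same way. Then

$$T_\epsilon\ge\lfloor c_1c_32^n/\sqrt\epsilon\rfloor .$$

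Maximality of $n$ gives $2^n\ge c\min\{2^{N/8},\epsilon^{-1/2}\}$, which completes the proof. ∎

## Appendix C: Proof of Proposition 1

The matrix has rank two and $\mathbf A\mathbf 1=\mathbf 0$. The vector $\mathbf p=(-1+9j,\,2,\,-1-9j)^T/6$ satisfies $\mathbf A\mathbf p=\mathbf y$ and $\mathbf p\perp\mathbf 1$, so $\mathbf p=\mathbf A^\dagger\mathbf y$. The initial point thus has the form

$$\mathbf w=(e^{j\theta},1,e^{-j\theta})^T,\qquad\pi/2<\theta<2\pi. \tag{10}$$

At any such point, let $S=\sin(\theta/2)>0$ and $\sigma=2-\cot(\theta/2)>1$. Direct calculation gives

$$\mathbf A\mathbf w=4S^2\begin{bmatrix}2\sigma\\1\end{bmatrix},\qquad s=\frac{1-4\sigma}{4S^2(4\sigma^2+1)},\qquad\frac{\mathbf y}s-\mathbf A\mathbf w=\frac{8S^2(1+\sigma)}{4\sigma-1}\begin{bmatrix}1\\-2\sigma\end{bmatrix}.$$

It follows that

$$\boldsymbol\zeta=\mathbf w+\kappa\big(-e^{j\theta/2},\,2\cos(\theta/2),\,-e^{-j\theta/2}\big)^T,\qquad\kappa=\frac{16\beta S(1+\sigma)}{L(4\sigma-1)}.$$

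The first row of $\mathbf A$ shows that $L\ge104$, so $0<\kappa<S/9$. Hence $\zeta_2>0$, and the angle increases by

$$\arctan\frac{\kappa S}{1-\kappa\cos(\theta/2)}\in(0,S^2/8].$$

This is less than $2\pi-\theta$, so the form (10) is preserved. The increment is positive and continuous on $(\pi/2,2\pi)$, which forces $\theta\to2\pi$. Thus $\mathbf A\mathbf w\to\mathbf 0$ and $|s|\sim1/(4S)\to\infty$.

It remains to show that the KKT set is bounded. Take a KKT point with $s\ne0$, and put $\mathbf e=\mathbf y-s\mathbf A\mathbf w$. Then $(\mathbf A\mathbf w)^H\mathbf e=0$ and $s^*(\mathbf A^H\mathbf e)_i=\lambda_iw_i$ with real $\lambda_i$. Consequently $\sum_i\lambda_i=0$ and $\sum_i\lambda_iw_i=0$. We may rotate $\mathbf w$ and $s$ by opposite phases. There are three cases.

1. *The $w_i$ are distinct.* They are then affinely independent, so $\boldsymbol\lambda=\mathbf 0$ and $\mathbf e=\mathbf 0$. Thus $s\mathbf w\in\mathbf p+\mathbb C\mathbf 1$, and $|s|$ is the circumradius of the entries of $\mathbf p$.
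2. *All $w_i$ equal $1$.* Then $s^*\mathbf A^H\mathbf y=s^*(7+4j,-14,7-4j)^T$ must be real, which is impossible.
3. *Two entries equal $1$, and $w_k=e^{j\varphi}$ with $0<\varphi<2\pi$.* Then $s\mathbf A\mathbf w$ is the projection of $\mathbf y$ onto column $k$. So $s(e^{j\varphi}-1)$ and $\mathbf e\ne\mathbf 0$ depend only on $k$. The vector $\mathbf A^H\mathbf e$ is nonzero and its $k$-th entry vanishes, so the other entries fix $\angle s$ modulo $\pi$. Since $\angle(e^{j\varphi}-1)=(\pi+\varphi)/2$, this fixes $\varphi$.

Hence $|s|$ takes finitely many values on the KKT set. ∎

## Appendix D: Proof of Theorem 2

### A. Membership and the Starting Problem

Restrict each coordinate to the points $\pm(1-t^2+2jt)/(1+t^2)$ with $t\in2^{-b}\mathbb Z\cap[-1,1]$. Let the neighbor of $\mathbf w$ be $\mathbf w^+$ rounded to this grid. It is computable in polynomial time because $\boldsymbol\zeta$ is rational. For polynomially large $b$, rounding changes $f$ by less than $(1-\beta)\alpha\epsilon/4$. By Lemma 1, every grid point whose neighbor does not lower $f$ has $Q\le\epsilon$. This proves membership in PLS.

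For hardness we use the periodic instances constructed by Hollender and Zampetakis [12, Lemma 2 and its proof]. After rescaling the arguments and values, their result reads as follows.

*Fact:* It is PLS-hard to find $\mathbf a\in\mathbb R^2$ with $\|\nabla g(\mathbf a)\|\le\eta_0$, where $g$ is $2\pi$-periodic in each variable, $|g|\le1/8$, $\|\nabla g\|\le1/8$, and $\nabla g$ is $1$-Lipschitz. Both $g$ and $\nabla g$ can be evaluated in time polynomial in the instance size and the number of bits requested.

Below, "poly" refers to the size of this instance. Every tolerance is at least $2^{-\mathrm{poly}}$ and every gradient is $2^{\mathrm{poly}}$-Lipschitz. Halving tolerances therefore absorbs the rounding of returned points.

### B. A Smooth Circuit for $g$

Our circuits carry values in $\mathbb R/2\pi\mathbb Z$. A gate is either linear, of the form $\pm a\pm b$ or $-a$, or a smooth periodic real function from a fixed finite library.

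Let $H(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. Put

$$\chi(t)=H(\tfrac32+2t)H(\tfrac32-2t),\qquad S(t)=2t\chi(2t)+\mathrm{sgn}(t)(1-\chi(2t)).$$

Then $\chi=1$ on $[-\frac14,\frac14]$, $\chi=0$ outside $(-\frac34,\frac34)$, and $\sum_{k\in\mathbb Z}\chi(t-k)=1$. The function $S$ is smooth and odd, with $\min\{2t,1\}\le S(t)\le1$ on $[0,1]$.

The library contains:

- the constants $1$ and $\pi/4$, and $\sin a$;
- the functions $a$, $a/2$, $ab$ and $S(a)$, multiplied by $\chi(\cdot/4)$ in each argument and extended periodically from $[-\pi,\pi]$, which leaves them unchanged for arguments in $[-1,1]$;
- the functions $\chi(t)$ and $t\chi(t)$, where $t=a/\pi-1$ and $a\in[0,2\pi]$.

Each can be evaluated in polynomial time. Each is also of Gevrey class 2, meaning that its derivatives of order $k$ are bounded by $C^{k+1}(k!)^2$. This follows from the corresponding bound for $e^{-1/t}$ and the closure of that class under products, compositions and nonvanishing quotients.

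*Lemma 4:* A circuit of polynomial size, constructible in polynomial time, computes a function $G$ with $|G|\le1$ and $\|\nabla G-\nabla g\|\le\eta_0/2$.

*Proof:* Let $h=2\pi/2^p$. For $\mathbf k\in\mathbb Z^2$, compute dyadic approximations $g_{\mathbf k}$ and $\mathbf d_{\mathbf k}$ of $g(h\mathbf k)$ and $h\nabla g(h\mathbf k)$, with error at most $h^2$ and depending only on $\mathbf k$ modulo $2^p$. With $\mathbf t=\mathbf a/h-\mathbf k$, define

$$G(\mathbf a)=\sum_{\mathbf k}\chi(t_1)\chi(t_2)\,(g_{\mathbf k}+\mathbf d_{\mathbf k}^T\mathbf t).$$

On the support of its weight, each affine factor matches $g$ to $\mathcal O(h^2)$ and its gradient matches $\nabla g$ to $\mathcal O(h)$. The weights sum to one and have gradients $\mathcal O(1/h)$, and at most four are nonzero at any point. Thus $\|\nabla G-\nabla g\|=\mathcal O(h)$, and a polynomial $p$ suffices.

Split the sum into four classes according to $\mathbf e=\mathbf k\bmod2$. At most one term of each class is nonzero. In coordinate $i$, form $b=a_i-(e_i-1)h$, viewed in $[0,2\pi)$. The constant $h$ is obtained by halving $\pi/4$. The relevant index is $k_i=2\lfloor b/2h\rfloor+e_i$, and $2^{p-1}b\equiv\pi(1+t_i)$ modulo $2\pi$. Repeated doubling and the library therefore give $\chi(t_i)$ and $t_i\chi(t_i)$.

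If $\chi(t_i)\ne0$, then $b$ is at least $h/4$ from $2h\mathbb Z$. Hence $|\sin(2^lb)|\ge2^{-p}$ for $0\le l\le p-2$. Applying $S$ to these sines $p$ times gives their signs exactly, and the signs encode the bits of $\lfloor b/2h\rfloor$.

The gates $ab$ and $1-a$ now simulate a Boolean circuit for $g_{\mathbf k}$ and $\mathbf d_{\mathbf k}$. Halving and adding convert its output bits into numbers, which we multiply by their weights. If some $\chi(t_i)=0$, those numbers may be wrong, but the products are exactly zero. Summing the four classes gives $G$ everywhere. ∎

### C. From Circuits to Cubic Polynomials

A penalty for a gate on a circle has a maximum as well as a minimum. We store half of each angle, so that both critical points represent the correct gate value.

*Lemma 5:* Consider a circuit of polynomial size with gates $\gamma_k$. Let $\Psi$ be a smooth periodic function of its wire values, with first and second derivatives bounded by $2^{\mathrm{poly}}$. Let $\widehat\Psi$ be the resulting function of the inputs. Using one variable $x_k$ per wire, define

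$$\Phi(\mathbf x)=\sum_{\text{gates }k}\cos\big(x_k-\tfrac12\gamma_k(2\mathbf x)\big)+\delta\Psi(2\mathbf x).$$

Given $2^{-\mathrm{poly}}\le\eta\le1$, one can choose a rational $\delta\ge2^{-\mathrm{poly}}$ such that $\|\nabla\Phi(\mathbf x)\|\le\delta^2$ implies $\|\nabla\widehat\Psi(2\mathbf x_{\rm in})\|\le\eta$.

*Proof:* Make the triangular change of variables $\xi_k=x_k-\frac12\gamma_k(2\mathbf x)$, and write $\Psi(2\mathbf x)=R(\mathbf x_{\rm in},\boldsymbol\xi)$. Then

$$\Phi=\sum_k\cos\xi_k+\delta R .$$

Changing $\xi_k$ by $\pi$ changes each $2x_l$ by a multiple of $2\pi$. So $R$ is $\pi$-periodic in every $\xi_k$. Also, $R(\mathbf x_{\rm in},\mathbf 0)=\widehat\Psi(2\mathbf x_{\rm in})$.

The chain rule gives a computable $\Lambda=2^{\mathrm{poly}}\ge1$, independent of $\delta$, that bounds the Jacobian of $(\mathbf x_{\rm in},\boldsymbol\xi)\mapsto\mathbf x$ and the first two derivatives of $R$. If $\|\nabla\Phi\|\le\delta^2\le1$, then

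$$\|\sin\boldsymbol\xi\|\le2\Lambda\delta,\qquad\|\nabla_{\mathbf x_{\rm in}}R\|\le\Lambda\delta.$$

Thus $\boldsymbol\xi$ is within $\pi\Lambda\delta$ of a point with coordinates in $\pi\mathbb Z$. It follows that $2\|\nabla\widehat\Psi\|\le\Lambda\delta+\pi\Lambda^2\delta$. Take $\delta\le\eta/(3\Lambda^2)$. ∎

*Lemma 6:* Given a polynomial $P\in\mathbb Q(j)[w_1,\dots,w_N]$ of degree at most three and $\eta>0$, it is PLS-hard to find $\mathbf w\in\mathcal W$ with $\|\mathrm D\,\mathrm{Re}P(\mathbf w)\|\le\eta$.

*Proof:* Apply Lemma 5 to the circuit of Lemma 4, with tolerance $\eta_0/2$. Take $\Psi$ to be the library's identity function applied to the output wire.

Apart from the factor $\delta$, each term of $\Phi$ is one of finitely many fixed periodic Gevrey-2 functions of at most three variables. Their Fourier coefficients decay as $C\exp(-c\|\mathbf k\|^{1/2})$. Trigonometric interpolation of degree $D$ therefore has $C^1$ error $\mathcal O(e^{-c\sqrt D})$. Taking $D$ polynomial and rounding the coefficients, we compute

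$$\Phi_1(\mathbf x)=\mathrm{Re}\sum_{\mathbf k\neq\mathbf 0}c_{\mathbf k}e^{j\mathbf k^T\mathbf x},\qquad\|\nabla\Phi_1-\nabla\Phi\|\le\delta^2/2,$$

with polynomial degree and polynomially many terms.

Next, compute all the forms $\mathbf k^T\mathbf x$ by a new circuit that uses only the gates $-a-b$ and $-a$. Let $a_{\mathbf k}$ be the wire carrying $\mathbf k^T\mathbf x$. Apply Lemma 5 again, with $\Psi=\mathrm{Re}\sum c_{\mathbf k}e^{ja_{\mathbf k}}$ and tolerance $\delta^2/2$. The new objective is a sum of terms

$$\cos(x_k+x_i+x_l),\qquad\cos(x_k+x_i),\qquad\mathrm{Re}(c'e^{2jx_k}),$$

with $c'\in\mathbb Q(j)$. Under $w_k=e^{jx_k}$, each is the real part of a monomial of degree at most three. ∎

### D. From Cubics to Magnitudes

After scaling $P$ and $\eta$, write $P$ as a sum of $m$ terms $\mu v_1v_2v_3$, where $|\mu|\le1$ and each $v_i$ is a variable or the constant $1$. To each term attach the twelve affine forms

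$$\ell=\omega\sigma\tau(\mu v_1+\sigma v_2+\tau v_3),\qquad\sigma,\tau\in\{\pm1\},\quad\omega^3=1.$$

On $\mathcal W$, their sums satisfy

$$\sum\ell=\sum\ell^2=\sum\ell|\ell|^2=0,\qquad\sum|\ell|^2=12(|\mu|^2+2),\qquad\sum\ell^3=72\mu v_1v_2v_3.$$

Near $z=0$ we have the real-analytic expansion

$$|1+z|=1+\mathrm{Re}\,z+\tfrac14(|z|^2-\mathrm{Re}\,z^2)+\tfrac18(\mathrm{Re}\,z^3-|z|^2\mathrm{Re}\,z)+\mathcal O(|z|^4).$$

Index all $12m$ forms by $a$. For small $\rho>0$, put $z_a=1+\rho\ell_a$, $S_1=\sum_a|z_a|$ and $S_2=\sum_a|z_a|^2$. Round the coefficients of each $z_a$ to rationals, with error at most $\rho^4$. The identities above give, uniformly on $\mathcal W$,

$$\mathrm DS_1=9\rho^3\,\mathrm D\,\mathrm{Re}P+\mathcal O(m\rho^4),\qquad\mathrm DS_2=\mathcal O(m\rho^4). \tag{11}$$

We may assume $\eta\le1$. Choose $\rho=c\eta/m$ with a sufficiently small rational $c$.

*Proof of part b):* Multiply the constant term of each $z_a$ by a new unit-modulus variable $w_0$, and use the resulting linear forms as the rows of $\mathbf A$. All outputs have modulus $1+\mathcal O(\rho)$. Since $J$ is invariant under a common phase rotation, we may assume $w_0=1$. Then

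$$\mathrm DJ=-2\frac{S_1}{S_2}\mathrm DS_1+\frac{S_1^2}{S_2^2}\mathrm DS_2,\qquad\frac{S_1}{S_2}=1+\mathcal O(\rho).$$

By (11), $\|\mathrm DJ\|\le\rho^4$ implies $\|\mathrm D\,\mathrm{Re}P\|\le Cm\rho\le\eta$. Lemma 6 completes the proof. ∎

*Proof of hardness in part a):* Let $K=\lceil4/\beta\rceil$. Introduce unit-modulus variables $u_a$, and consider the ULS cost

$$f(\mathbf w,\mathbf u)=\tfrac12\|\mathbf w\|^2+\tfrac12\sum_a|u_a-Kz_a(\mathbf w)|^2.$$

Its matrix is square, with $\|\mathbf A-\mathbf I\|=\mathcal O(m\rho)\le1/3$ and $1\le L\le2$. Its target entries are bounded. Let $\alpha\in[\beta/2,\beta/L]$, and suppose that $Q(\mathbf w,\mathbf u)\le\rho^8$. Lemma 1 gives $\|\mathrm Df(\mathbf w^+,\mathbf u^+)\|\le\rho^4$.

The phase of $u_a^+$ is that of $(1-\alpha)u_a+\alpha Kz_a(\mathbf w)$. Since $\alpha K\ge2$ and $z_a=1+\mathcal O(\rho)$, this phase lies in $[-\pi/4,\pi/4]$. The angle $\varphi_a$ between $u_a^+$ and $z_a(\mathbf w^+)$ is therefore at most $\pi/2$. The corresponding component of $\mathrm Df$ has modulus $K|z_a|\sin\varphi_a$, so $\varphi_a=\mathcal O(\rho^4)$.

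Minimizing over $\mathbf u$ sets $u_a=z_a/|z_a|$ and gives

$$\bar f(\mathbf w)=\text{const}+\tfrac12K^2S_2-KS_1.$$

The gradient $\mathrm D\bar f$ equals the $\mathbf w$-gradient of $f$ at this minimizing $\mathbf u$. At $\mathbf w^+$, that minimizer differs from $\mathbf u^+$ by $\mathcal O(\rho^4)$ in each entry. Hence $\|\mathrm D\bar f(\mathbf w^+)\|=\mathcal O(m\rho^4)$.

By (11), $\|\mathrm D\,\mathrm{Re}P(\mathbf w^+)\|\le Cm\rho\le\eta$. All data, including $\epsilon=\rho^8$, have polynomial bit length, so Lemma 6 proves hardness. ∎
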